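\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\softmax}{\operatorname{softmax}}
\newenvironment{pf}{\par\medskip\noindent\textbf{Proof:}\par\smallskip}{\hspace*{\fill}$\blacksquare$\par\medskip}

\title{On Approximation Capabilities of Softmax Classifiers\\ with Restricted Hidden Units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Universal approximation by a softmax classifier is normally derived from universal approximation by the network beneath the softmax layer. In this paper, we show that classifiers are universal under much weaker conditions. For one hidden ReLU layer whose input weights are confined to an arbitrary set $W$, we prove that softmax networks approximate every indicator function in $L^1$ if and only if $W$ is not contained in finitely many hyperplanes through the origin. With a linear output layer, the classical condition is that no nonzero homogeneous polynomial vanishes on $W$. Thus leaky integrators and rank-one filters are universal for classification, although not for regression. Behind this criterion is a theorem of Stone--Weierstrass type: a hidden layer built on any connected analytic family of scalar features gives a universal classifier, under every input distribution, as soon as the features separate points. We also prove a polynomial approximation rate, show that the gain disappears under the cross-entropy loss, and characterize universality when the biases are tied to the weights.
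\end{abstract}

\section{Introduction}

A neural network for pattern classification computes one real score for each class and passes the scores through a \textit{softmax} layer. The theory of such networks has followed the same two steps. One first shows that the scores can approximate any function \cite{cybenko,hsw,leshno}, and then that the softmax layer preserves the approximation. In this way, it was shown in \cite{asadi} that one hidden ReLU layer with a softmax output approximates any mutually exclusive class labels in $L^1$. This argument shows that the softmax layer does no harm, but it cannot tell whether the layer adds anything. The question matters as soon as the hidden units are not free to take arbitrary weights. A unit may compute an exponential moving average of a sequence, apply a separable filter to an image, or pool a point cloud into one number. The scores of such networks are often not universal, however many units are used, and the two-step argument then says nothing about the classifier.

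In this paper, we determine when such classifiers are universal. The softmax layer is bounded, so it tolerates very large errors of the scores on very small sets, and we show that this changes the answer. Our main results are the following: i) If the hidden units are built on a connected analytic family of scalar features, linear or not, then softmax networks approximate every target that does not distinguish inputs with identical features (Theorems \ref{thm-relu} and \ref{thm-softmax}); ii) If the input weights lie in an arbitrary set $W\subset\R^d$, the power of the classifier is determined exactly by the smallest finite union of linear subspaces containing $W$, and the classifier is universal if and only if this union is $\R^d$ (Theorem \ref{thm-hull}); iii) Some of these universal classifiers can do essentially no better than a constant guess when judged by their scores or by cross-entropy (Theorem \ref{thm-linear}); iv) Weights on one nondegenerate smooth curve suffice for a polynomial approximation rate in each fixed dimension (Theorem \ref{thm-rate}); v) The biases need not be free either, since any connected analytic family of affine ReLU units with at least two degrees of freedom is universal unless one of two elementary obstructions occurs (Theorem \ref{thm-tied}).

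\section{Related Works}

For unrestricted weights, \textit{G. Cybenko} \cite{cybenko} has shown that sigmoidal networks approximate any decision function outside a set of small measure, and \textit{K. Hornik, M. Stinchcombe and H. White} \cite{hsw} have proved density in measure under every input distribution. \textit{B. Asadi and H. Jiang} \cite{asadi}, whose setting is our starting point, have treated the ReLU activation with a softmax output layer. In all these works, the statement about classification is deduced from density of the scores in a normed space or in the topology of uniform convergence on compact sets.

For restricted weights, the closest result is due to \textit{B. Vostrecov and M. Kreines} \cite{vk}, and was extended by \textit{V. Lin and A. Pinkus} \cite{lp}. It says that finite sums of continuous functions $F(\w^\intercal\x)$ with $\w\in W$ are dense in $C(\R^d)$ if and only if no nonzero homogeneous polynomial vanishes on $W$. Our Theorem \ref{thm-hull} is its counterpart for classification, where only products of linear forms remain as obstructions. \textit{V. Ismailov and E. Savas} \cite{is} have studied uniform approximation with finitely many weight directions. For general features, \textit{V. Ismailov} \cite{ismailov} has proved universality under the hypothesis that sums of continuous functions of single features are dense. We do not assume this, and it fails in our main examples. \textit{M. Pacini et al.} \cite{pacini} have shown that separation of points does not determine the uniform approximation power of shallow invariant networks. We are not aware of an earlier criterion for universality of classifiers with restricted weights.

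One ingredient of our proofs comes from harmonic analysis. Multiplying by a rapidly oscillating polynomial that has mean zero, but is close to $1$ in measure, is a form of \textit{D. Menshov}'s correction method. \textit{G. Kozma and A. Olevskii} \cite{ko} have used it to represent arbitrary measurable functions with sparse sets of frequencies, including perturbed squares. Related phenomena in $L^p$ with $p<1$ appear in \cite{deleeuw,shapiro}. Our Lemma \ref{lem-fejer} is an elementary version of this known device. The new step is Lemma \ref{lem-jet}, which uses it to differentiate a feature with respect to its parameter \textit{inside} the nonlinearity. The alternating sums and differential operators in our negative results are standard tools for ridge functions. Lemma \ref{lem-position} is a local analytic form of a classical fact about hyperplane sections of projective varieties \cite{harris}, and we include its proof.

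\section{Notations}

The input $\x$ belongs to a standard Borel space $X$, such as $I_d=[0,1]^d$, and is drawn from a Borel probability measure $\mu$. A \textit{feature} is a Borel function $\phi:X\to\R$. Given a nonempty family $\Phi$ of features, a \textit{network over $\Phi$} with $n$ hidden units has scores $g(\x)=\big[g_1(\x)\,\cdots\,g_m(\x)\big]$ of the form
\begin{equation}\label{eq-net}
g_i(\x)=\sum_{j=1}^n\alpha_{ij}\cdot\relu\big(\phi_j(\x)+b_j\big),\qquad \phi_j\in\Phi,\quad \alpha_{ij},b_j\in\R,
\end{equation}
where $\relu(s)=\max(s,0)$. A network \textit{with weights in $W\subset\R^d$} is a network over the features $\w^\intercal\x$, $\w\in W$, on $X=I_d$. The outputs of the classifier are
$$
\softmax\big(g(\x)\big)_i=\frac{\exp(g_i(\x))}{\sum_{k=1}^m\exp(g_k(\x))}.
$$

A \textit{target} is a Borel function $f=[f_1\,\cdots\,f_m]$ with $f_i\ge0$ and $\sum_if_i=1$. As in \cite{asadi}, it is an \textit{indicator function} if all $f_i$ take values in $\{0,1\}$. A target is \textit{approximable} if for every $\epsilon>0$ some network satisfies $\Vert\softmax(g)_i-f_i\Vert_{L^1(\mu)}<\epsilon$ for all $i$. The classifier is \textit{universal} for $\mu$ if every target, with any number of classes, is approximable.

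We measure the errors of the scores in $L^p(\mu)$ for a fixed $0<p<1$, and write
$$
\rho(u)=\int_X|u|^p\,d\mu .
$$
We have $\rho(u+v)\le\rho(u)+\rho(v)$ and $\rho(cu)=|c|^p\rho(u)$. Let $V(\Phi)$ be the closure in $L^p(\mu)$ of the sums in eq.~(\ref{eq-net}) that belong to $L^p(\mu)$, where for convenience we allow complex $\alpha_{ij}$. It is a complex linear space. By taking real parts, every real function in it is a limit of real networks. For weights in $W$ we write $V(W)$. The softmax function takes values in $[0,1]$ and its partial derivatives are bounded by $1$, so
\begin{equation}\label{eq-soft}
\big|\softmax(a)_i-\softmax(a')_i\big|\le\min\Big(1,\sum_k|a_k-a'_k|\Big)\le\sum_k|a_k-a'_k|^p .
\end{equation}
Hence convergence of the scores in $L^p$, or only in measure, gives convergence of the outputs in $L^1$.

Finally, $\ii$ is the imaginary unit, and the Fej\'er kernel of order $L$ is
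$$
K_L(\eta)=\sum_{|k|<L}c_ke^{\ii k\eta},\qquad c_k=1-|k|/L .
$$
It is nonnegative, has mean $1$, and satisfies $K_L(\eta)\le\min\big(L,\pi^2/(L\eta^2)\big)$ for $|\eta|\le\pi$. The functions $K_L^p$ therefore tend to zero almost everywhere and are bounded in $L^{1/p}$, so they are uniformly integrable and
\begin{equation}\label{eq-kappa}
\kappa_L=\frac1{2\pi}\int_{-\pi}^{\pi}K_L(\eta)^p\,d\eta\longrightarrow0\qquad(L\to\infty).
\end{equation}
For $p=1/2$, integrating the pointwise bound gives $\kappa_L\le(1+\log L)/\sqrt L$.

\section{Main Results}

We begin with the correction step. It recovers $e^{\ii u}$ from functions close to $e^{\ii(u+kv)}$ with $k\ne0$, whatever the function $v$ may be.

\begin{lemma}\label{lem-fejer}
Let $u$, $v$ and $u_k$ $(0<|k|<L)$ be real Borel functions on $X$, and put
$$
h_\eta=-\sum_{0<|k|<L}c_ke^{\ii k\eta}e^{\ii u_k},\qquad
\Delta=\sum_{0<|k|<L}\big|e^{\ii(u_k-kv-u)}-1\big| .
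$$
Then $\rho(e^{\ii u}-h_\eta)\le\kappa_L+\rho(\Delta)$ for some $\eta\in\R$.
\end{lemma}

\begin{pf}
By the definition of $K_L$,
$$
e^{\ii u}-h_\eta=e^{\ii u}K_L(\eta+v)+\sum_{0<|k|<L}c_ke^{\ii k\eta}\big(e^{\ii u_k}-e^{\ii(u+kv)}\big).
$$
So at every point we have
\begin{equation}\label{eq-point}
|e^{\ii u}-h_\eta|\le K_L(\eta+v)+\Delta .
\end{equation}
By periodicity and Fubini's theorem, the average of $\rho\big(K_L(\eta+v)\big)$ over $\eta\in[-\pi,\pi]$ equals $\kappa_L$. We choose an $\eta$ at which it is at most this average.
\end{pf}

\begin{definition}[Analytic Family]
A family of features $\Phi=\{\phi_t:t\in T\}$ is a connected analytic family if $T\subset\R^q$ is open and connected, and $t\mapsto\phi_t(\x)$ is real analytic for each $\x\in X$. A function $f$ respects $\Phi$ if $f(\x)=f(\x')$ whenever $\phi_t(\x)=\phi_t(\x')$ for all $t\in T$.
\end{definition}

No regularity in $\x$ is required beyond measurability. A single feature counts as a constant family. Below, $\partial^\beta$ denotes a derivative with respect to $t$. Each $\partial^\beta\phi_t$ is a Borel function of $\x$, being a pointwise limit of difference quotients.

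\begin{lemma}\label{lem-jet}
Let $\Phi$ be a connected analytic family. For every $t\in T$ and every finite real combination $D=\sum_\beta a_\beta\partial^\beta$, we have $e^{\ii D\phi_t}\in V(\Phi)$.
\end{lemma}

\begin{pf}
Call a finite set $A$ of multi-indices \textit{available} if the conclusion holds for all $t\in T$ and all $D=\sum_{\beta\in A}a_\beta\partial^\beta$.

First, $\{0\}$ is available. Indeed, $s\mapsto e^{\ii as}$ is a bounded pointwise limit of continuous piecewise linear functions with compact support and finitely many pieces. Each of these is a finite sum $\sum_j\alpha_j\relu(s+b_j)$. Substituting $s=\phi_t(\x)$ and using dominated convergence gives $e^{\ii a\phi_t}\in V(\Phi)$.

Next, let $A$ be available, let $\beta\in A$, and let $e_l$ be a coordinate vector of $\R^q$. We show that $A\cup\{\beta+e_l\}$ is available. This suffices, since every finite set of multi-indices lies in a set built from $\{0\}$ by such steps. Fix $t\in T$, $b\in\R$, and an operator $D$ with indices in $A$, and put
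$$
u=D\phi_t+b\,\partial^{\beta+e_l}\phi_t .
$$
Fix $L$. For $0<|k|<L$ and a large number $R$, define
\begin{equation}\label{eq-shift}
t_k=t+\frac{b}{kR}\,e_l\in T,\qquad u_k=\big(D+kR\,\partial^\beta\big)\phi_{t_k},\qquad v=R\,\partial^\beta\phi_t .
\end{equation}
Since $A$ is available, every $e^{\ii u_k}$ is in $V(\Phi)$. Moreover, at every $\x$,
$$
u_k-kv=D\phi_{t_k}+kR\big(\partial^\beta\phi_{t_k}-\partial^\beta\phi_t\big)\longrightarrow u\qquad(R\to\infty).
$$
The function $\Delta$ of Lemma \ref{lem-fejer} is bounded by $4L$ and tends to zero pointwise, so $\rho(\Delta)\to0$. Hence the $\rho$-distance from $e^{\ii u}$ to $V(\Phi)$ is at most $\kappa_L$. Letting $L\to\infty$ in eq.~(\ref{eq-kappa}) gives $e^{\ii u}\in V(\Phi)$.
\end{pf}

The functions in Lemma \ref{lem-jet}, for a fixed $t$, are closed under multiplication, although the hidden units are not. This gives the exact closure of the scores.

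\begin{theorem}[Approximation by the Scores]\label{thm-relu}
Let $\Phi$ be a connected analytic family, $\mu$ any Borel probability measure on $X$, and $0<p<1$. A real function $f\in L^p(\mu)$ belongs to $V(\Phi)$ if and only if it agrees almost everywhere with a Borel function that respects $\Phi$.
\end{theorem}

\begin{pf}
If $f\in V(\Phi)$, some sequence of real networks converges to $f$ almost everywhere. Its upper limit, replaced by zero where it is infinite, is a Borel function that respects $\Phi$.

For the converse, fix $t\in T$ and collect all derivatives in the Borel map
$$
J(\x)=\big(\partial^\beta\phi_t(\x)\big)_\beta\in\R^{\mathbb N}.
$$
The bounded Borel functions $G$ on $\R^{\mathbb N}$ with $G\circ J\in V(\Phi)$ form a linear space that is closed under conjugation and bounded pointwise limits. By Lemma \ref{lem-jet}, it contains the functions $\xi\mapsto\exp(\ii\sum_\beta a_\beta\xi_\beta)$ with finitely many nonzero real $a_\beta$. These include the constant $1$, are closed under products and conjugation, and generate the Borel sets. By the functional monotone class theorem, $G\circ J\in V(\Phi)$ for every bounded Borel $G$.

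Now let $A\subset X$ be a Borel set such that $1_A$ respects $\Phi$. If $J(\x)=J(\x')$, then $\phi_{t'}(\x)=\phi_{t'}(\x')$ for all $t'\in T$, by analyticity and connectedness. So $J(A)$ and $J(X\setminus A)$ are disjoint. Lusin's separation theorem \cite[Theorem 14.7]{kechris} implies that two disjoint Borel images of Borel sets in standard Borel spaces can be separated by a Borel set. Thus $1_A=1_{A'}\circ J$ for some Borel set $A'$, and $1_A\in V(\Phi)$. Finally, a Borel function $f\in L^p(\mu)$ that respects $\Phi$ is an $L^p$ limit of linear combinations of indicators of the sets $\{a\le f<b\}$, and each of these indicators respects $\Phi$.
\end{pf}

We now add the softmax layer, which converts this weak approximation of the scores into $L^1$ approximation of the targets.

\begin{theorem}[Separation Implies Universality]\label{thm-softmax}
Let $\Phi$ be a connected analytic family and $\mu$ any Borel probability measure on $X$. A target is approximable by softmax networks over $\Phi$ if and only if it agrees almost everywhere with a Borel function that respects $\Phi$. In particular, the classifier is universal for every $\mu$ if and only if $\Phi$ separates the points of $X$.
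\end{theorem}

\begin{pf}
Necessity follows from an almost everywhere convergent subsequence, as in Theorem \ref{thm-relu}. For sufficiency, take $\delta>0$ and put $F_i=\log(f_i+\delta)$. These functions are bounded, and they belong to $V(\Phi)$ by Theorem \ref{thm-relu}. Choose scores $g_i$ with $\rho(g_i-F_i)<\delta$, and merge their hidden units into one layer. Since $\softmax(F)_i=(f_i+\delta)/(1+m\delta)$ is within $m\delta$ of $f_i$, eq.~(\ref{eq-soft}) gives
$$
\Vert\softmax(g)_i-f_i\Vert_{L^1(\mu)}\le2m\delta .
$$
If $\Phi$ separates points, every function respects it. If two points are not separated, the classifier is not universal for the uniform measure on these two points.
\end{pf}

For example, let $\x=(x_0,x_1,\dots)\in[0,1]^{\mathbb N}$ be the infinite past of a signal. The leaky integrators $\phi_\lambda(\x)=\sum_k\lambda^kx_k$, with $\lambda$ in any open subinterval of $(0,1)$, separate points. Applying a ReLU to each integrator on its own, followed by a linear layer and a softmax, therefore gives a universal classifier. As a nonlinear example, the pooled features $\phi_\w(\x_1,\dots,\x_k)=\log\sum_l\exp(\w^\intercal\x_l)$ determine a point cloud up to order. So one hidden layer of such units approximates every permutation-invariant target.

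We next return to linear features and remove all assumptions on the set of weights. It may be disconnected, countable or otherwise irregular.

\begin{definition}[Subspace Hull]
The subspace hull $H(W)$ of a nonempty set $W\subset\R^d$ is the smallest finite union of linear subspaces that contains $W$.
\end{definition}

The hull exists because finite unions of subspaces are closed under finite intersections and, being algebraic sets, have no infinite strictly decreasing chains.

\begin{theorem}[Classification with Restricted Weights]\label{thm-hull}
Let $W\subset\R^d$ be nonempty, and write $H(W)=E_1\cup\dots\cup E_r$ with linear subspaces $E_l$.
\begin{enumerate}
\item For every $\mu$ on $I_d$ and $0<p<1$, we have $V(W)=V(H(W))$. Hence the same targets are approximable with weights in $W$ as with weights in $H(W)$.
\item If $\w\notin H(W)$, there is a two-class indicator function $f$, depending only on $\w^\intercal\x$, such that every network with weights in $W$ satisfies
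$$
\int_{I_d}\big|\softmax(g(\x))_1-f_1(\x)\big|\,d\x\ge2^{-r-2}.
$$
\end{enumerate}
In particular, if $W$ is not contained in finitely many hyperplanes through the origin, the classifier is universal for every $\mu$. Otherwise, it is not universal for the Lebesgue measure.
\end{theorem}

\begin{pf}
For the first part, let $Z$ be the common zero set of the homogeneous polynomials that vanish on $W$. We start with the classical argument \cite{vk,lp} that $V(Z)=V(W)$. Fix $k\ge0$, and let $\Lambda$ be a linear functional on the forms of degree $k$ in $\x$ that annihilates $(\w^\intercal\x)^k$ for all $\w\in W$. Then $\w\mapsto\Lambda\big((\w^\intercal\x)^k\big)$ is a homogeneous polynomial that vanishes on $W$, and hence on $Z$. So, for $\mathbf z\in Z$, the form $(\mathbf z^\intercal\x)^k$ is a linear combination of the forms $(\w^\intercal\x)^k$ with $\w\in W$, each of which is in $V(W)$. By the Weierstrass theorem, $\relu(\mathbf z^\intercal\x+b)\in V(W)$.

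Every real algebraic set is a finite union of pieces, each of which is a point or the image of an open cube under a real analytic map \cite[Propositions 2.9.10 and 8.1.8]{bcr}. Let $Z'$ be one such piece of $Z$, and let $E'$ be its linear span. The features $\mathbf z^\intercal\x$ with $\mathbf z\in Z'$ form a connected analytic family. For every $\w\in E'$, the function $\relu(\w^\intercal\x+b)$ respects this family. By Theorem \ref{thm-relu}, it belongs to $V(Z')\subset V(W)$. The finitely many spans $E'$ cover $W$, so they cover $H(W)$. Thus $V(H(W))\subset V(W)$. The reverse inclusion is trivial, and the statement about targets follows from eq.~(\ref{eq-soft}).

For the second part, since $\w\notin E_l$, we can choose $\mathbf v_l\perp E_l$ with $\w^\intercal\mathbf v_l=1$. For $A\subset\{1,\dots,r\}$, put $\x_A=\x+N^{-1}\sum_{l\in A}\mathbf v_l$. We take $N$ so large that the set $U$ of those $\x$ for which all $2^r$ points $\x_A$ lie in $I_d$ has volume at least $1/2$. Define
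$$
y(\x)=(-1)^{\lfloor N\w^\intercal\x\rfloor},\qquad f=\Big[\frac{1+y}2\;\;\frac{1-y}2\Big].
$$
Let $h=g_1-g_2$. Every hidden unit is invariant under translations along some $\mathbf v_l$, so $\sum_A(-1)^{|A|}h(\x_A)=0$. Since $y(\x_A)=(-1)^{|A|}y(\x)$, we get
$$
\sum_Ay(\x_A)\,h(\x_A)=0 .
$$
At least one term is nonpositive. Therefore $U$ is covered by $2^r$ translates of $\{\x\in I_d:y(\x)h(\x)\le0\}$, and this set has volume at least $2^{-r-1}$. On it, $|\softmax(g)_1-f_1|\ge1/2$.
\end{pf}

\begin{corollary}\label{cor}
Two nonempty sets of weights approximate the same indicator functions in $L^1(I_d)$ if and only if they have the same subspace hull. Moreover, any infinite set of weights in which every $d$ vectors are linearly independent gives a classifier that is universal for every $\mu$.
\end{corollary}

\begin{pf}
By Theorem \ref{thm-softmax}, the target in the second part of Theorem \ref{thm-hull} is approximable with the single weight $\w$. The two parts of that theorem then give the first claim. For the second, a hyperplane through the origin contains at most $d-1$ of the vectors.
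\end{pf}

For instance, the weights $[1\;\lambda\,\cdots\,\lambda^{d-1}]$ give a universal classifier when $\lambda$ ranges over any infinite set. So do the rank-one filters on matrix inputs, which form a connected analytic family that separates points. Yet $w_1w_3-w_2^2$ vanishes on the first family when $d\ge3$, and all $2\times2$ minors vanish on the second. The next theorem shows how badly such networks fail without the softmax layer.

\begin{theorem}[Linear Outputs and Cross-Entropy]\label{thm-linear}
Suppose that a nonzero homogeneous polynomial $P$ vanishes on the nonempty set $W$. For every $\epsilon>0$, there are Borel labels $y:I_d\to\{-1,1\}$ such that every single-output network $h$ with weights in $W$ satisfies
$$
\int_{I_d}|h-y|\,d\x\ge1-\epsilon
\qquad\mbox{and}\qquad
\int_{I_d}\log\big(1+e^{-yh}\big)\,d\x\ge(1-\epsilon)\log2 .
$$
\end{theorem}

\begin{pf}
Let $k$ be the degree of $P$, and choose $\mathbf a$ with $P(\mathbf a)\ne0$. For a small $\delta>0$, take a smooth $1$-periodic function $F$ with $|F^{(k)}|\le1$ and $\int_0^1|F^{(k)}|\ge1-\delta$. A periodic $k$-th antiderivative of a smoothed square wave will do. Take a smooth $\chi$ with compact support in $(0,1)^d$, with $0\le\chi\le1$ and $\int\chi\ge1-\delta$. By the product rule,
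$$
\psi(\x)=\frac{P(\nabla)\big[\chi(\x)F(N\mathbf a^\intercal\x)\big]}{N^kP(\mathbf a)}=\chi(\x)F^{(k)}(N\mathbf a^\intercal\x)+O(1/N)
$$
uniformly in $\x$. As $N\to\infty$, $\int|\psi|$ tends to $\int\chi\cdot\int_0^1|F^{(k)}|$. So, after choosing $\delta$ small and $N$ large and rescaling $\psi$, we have $|\psi|\le1$ and $\int|\psi|\ge1-\epsilon$.

For smooth $G$ and $\w\in W$, we have $P(\nabla)G(\w^\intercal\x)=P(\w)G^{(k)}(\w^\intercal\x)=0$. Integration by parts and uniform approximation of the ReLU give $\int\psi h=0$ for every network $h$. Let $y=1$ where $\psi\ge0$ and $y=-1$ elsewhere. Then $\int|h-y|\ge\int\psi(y-h)=\int|\psi|$. Since $\log(1+e^{-s})\ge\log2-s/2$, we also have
$$
\int\log(1+e^{-yh})\ge\int|\psi|\log(1+e^{-yh})\ge\log2\int|\psi|-\frac12\int\psi h\ge(1-\epsilon)\log2 .
$$
\end{pf}

With $h=g_1-g_2$, the second integral is the cross-entropy of a two-class softmax network. The values $1$ and $\log2$ are attained by $h=0$. In the examples above, the same labels are nevertheless approximable, and the inequality $\log(1+e^{-yh})\le e^{-M}+|h-My|$ shows that the mean $p$-th power of the loss can be made arbitrarily small for each $p<1$.

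These results also show that the hypotheses of Theorem \ref{thm-relu} are needed. It fails for $p=1$ by Theorem \ref{thm-linear}. By Theorem \ref{thm-hull}, it fails for the disconnected family of the $d\ge2$ coordinates. It also fails if analytic is weakened to $C^\infty$, because a smooth curve of weights can span $\R^3$ while staying in two planes.

We next show that the construction is quantitative. An indicator function has \textit{finite perimeter} if its components, extended by zero, satisfy $\int_{\R^d}|f_i(\x+\mathbf v)-f_i(\x)|\,d\x\le C|\mathbf v|$ for some $C$ and all $\mathbf v$. This covers classes with piecewise smooth boundaries.

\begin{theorem}[Polynomial Rate with Weights on a Curve]\label{thm-rate}
Let $\w:[-1,1]\to\R^d$ be a smooth curve such that $\w(0),\w'(0),\dots,\w^{(d-1)}(0)$ are linearly independent, and let $f$ be an indicator function of finite perimeter on $I_d$. There is a constant $C$ such that, for every $n\ge1$, some network with at most $n$ hidden units and weights on this curve satisfies
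$$
\Vert\softmax(g)_i-f_i\Vert_{L^1(I_d)}\le Cn^{-\gamma_d}\quad(i=1,\dots,m),\qquad\gamma_d=\frac1{3(d+1)12^d}.
$$
\end{theorem}

\begin{pf}
Take $p=1/2$ and $\phi_t(\x)=\w(t)^\intercal\x$. Let $M$ bound $|\phi_t^{(l)}(\x)|$ for $l\le d$, $|t|\le1$ and $\x\in I_d$. Define $\tau_0=4$ and $\tau_{j+1}=4+12\tau_j$, so that $\tau_{d-1}\le12^d/2$. We claim that the following holds for $0\le j\le d-1$ and all integers $N\ge N_0(d,M)$: if $|t|\le2^{-j}$ and $|a_l|\le N$, then $\exp\big(\ii\sum_{l\le j}a_l\phi_t^{(l)}\big)$ is within $\rho$-distance $1/N$ of a complex network with at most $N^{\tau_j}$ units.

For $j=0$, we interpolate $e^{\ii a_0s}$ linearly on $[-M,M]$ with mesh $N^{-3}$. The uniform error is at most $N^{-2}$, and $N^4$ units suffice.

To pass from $j$ to $j+1$, we use eq.~(\ref{eq-shift}) with $\beta=j$, $b=a_{j+1}$, $L=N^3$ and $R=N^8$. Then $|t_k-t|\le N^{-7}$, so $|t_k|\le2^{-j}$. Taylor's formula gives $|u_k-kv-u|\le(d+1)MN^{-6}$, and hence $\Delta\le2(d+1)MN^{-3}$. The coefficients in $u_k$ are at most $N+N^{11}\le N^{12}$. We apply Lemma \ref{lem-fejer} and replace each $e^{\ii u_k}$ by the network given by the claim for $j$ and $N^{12}$. The total error is at most
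$$
\frac{1+3\log N}{N^{3/2}}+\frac{\sqrt{2(d+1)M}}{N^{3/2}}+\frac{2N^3}{N^{12}}\le\frac1N ,
$$
and the number of units is at most $2N^3N^{12\tau_j}\le N^{\tau_{j+1}}$. This proves the claim.

Now extend $f_i$ periodically from $[0,1)^d$, and take its Fej\'er mean of a large order $Q$ in each variable. This is a sum of at most $(2Q)^d$ exponentials with frequencies $O(Q)$ and coefficients of modulus at most $1$. By the perimeter assumption and the bound on the Fej\'er kernel, its $L^1$ distance from $f_i$ is $O(Q^{-1}\log Q)$. By the Cauchy--Schwarz inequality, its $\rho$-distance from $f_i$ is $O(Q^{-1/3})$.

Each frequency is a combination of $\w(0),\dots,\w^{(d-1)}(0)$ with coefficients $O(Q)$. We apply the claim with $N=Q^{d+1}$ to each exponential and take real parts. This gives scores with $\rho(g_i-f_i)=O(Q^{-1/3})$ that share at most $(2Q)^dN^{\tau_{d-1}}\le Q^{(d+1)12^d}$ units. By Markov's inequality, $\max_i|g_i-f_i|\le1/3$ outside a set of volume $O(Q^{-1/3})$. Wherever this holds, $|\softmax(Qg)_i-f_i|\le me^{-Q/3}$. So the network with scores $Qg$ has error $O(Q^{-1/3})$. We choose the largest $Q$ with $Q^{(d+1)12^d}\le n$, and enlarge $C$ to cover small $n$.
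\end{pf}

So far, each hidden unit has had a free bias. In the last part, we consider units $\relu(\ell_\theta(\x))$ with $\ell_\theta(\x)=\w(\theta)^\intercal\x+b(\theta)$, where nothing but $\theta$ can be chosen.

\begin{definition}[Tied Family]
A tied family is a real analytic map $\theta\mapsto\ell_\theta$ from a connected open set $T\subset\R^q$ to the nonzero affine functions on $\R^d$. It has at least two degrees of freedom if, at some $\theta$, the functions $\ell_\theta,\partial_1\ell_\theta,\dots,\partial_q\ell_\theta$ span a space of dimension at least $3$.
\end{definition}

We write $\theta=(s,t)$ with $s\in\R$ and $t\in\R^{q-1}$. The role of the feature will be played by the value of $s$ at which the hyperplane $\{\ell_{s,t}=0\}$ passes through $\x$. The following lemma provides the separation of points.

\begin{lemma}\label{lem-position}
Suppose that a tied family has at least two degrees of freedom and spans all affine functions. Let $U\subset\R^d$ and $B\subset\R^{q-1}$ be open balls. Let $S$ be an analytic function on $U\times B$ such that $\ell_\theta(\x)=0$ and $\partial_s\ell_\theta(\x)\ne0$ at $\theta=(S(\x,t),t)$. Then almost every $\x\in U$ is the only common zero of the affine functions $\ell_{S(\x,t),t}$, $t\in B$.
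\end{lemma}

\begin{pf}
We regard each $\ell_\theta$ as a linear form on $\R^{d+1}$, identifying $\x$ with $(\x,1)$. On the cone of points $z=c(\x,1)$ with $c>0$ and $\x\in U$, put $S(z,t)=S(\x,t)$. Let $\omega=\omega_{z,t}$ and $\omega'=\omega'_{z,t}$ be the forms $\ell_\theta$ and $\partial_s\ell_\theta$ at $\theta=(S(z,t),t)$. Thus $\omega\ne0$, $\omega(z)=0$ and $\omega'(z)\ne0$. Write $\partial_y$ for the derivative in $z$ along $y\in\R^{d+1}$. Differentiating $\omega(z)=0$ gives
\begin{equation}\label{eq-dS}
\partial_yS=-\omega(y)/\omega'(z).
\end{equation}
In particular, $(z,t)\mapsto(S(z,t),t)$ is a submersion, and hence an open map into $T$.

Let $k(z)\le d$ be the dimension of the span of $\{\omega_{z,t}:t\in B\}$, and let $k^*$ be its maximum. It suffices to prove $k^*=d$. In that case some $d\times d$ minor is a nonzero analytic function of $\x$, so $k(\x,1)=d$ almost everywhere, and $d$ independent affine functions that vanish at $\x$ have no other common zero.

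First, $k^*\ge2$. Otherwise every $\partial_{t_l}\omega=\partial_{t_l}\ell_\theta+(\partial_{t_l}S)\partial_s\ell_\theta$ is a multiple of $\ell_\theta$. Then $\ell_\theta$ and its first derivatives span at most two dimensions on an open subset of $T$. By analyticity, the same holds on all of $T$, against our assumption.

Next, call an analytic map $Y$, from a ball in the cone to $\R^{d+1}$, \textit{tangent} if $\omega_{z,t}(Y(z))=0$ for all $z$ and $t$. Differentiating this identity and using eq.~(\ref{eq-dS}), we obtain
\begin{equation}\label{eq-eigen}
\omega(\partial_yY)=\lambda\,\omega(y)\quad\mbox{for all }y,\qquad\mbox{where }\lambda=\omega'(Y)/\omega'(z).
\end{equation}
So $\lambda$ is an eigenvalue of the Jacobian matrix of $Y$ at $z$. It is continuous in $t$ and has finitely many possible values, so it does not depend on $t$. We call the analytic function $\lambda(z)$ the \textit{multiplier} of $Y$.

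Suppose that $k^*<d$. On a small ball, $k(z)=k^*$ and the span is generated by $k^*$ fixed values of $t$. The common kernel of these forms has dimension at least $2$, so on a smaller ball there is a tangent map $Y$ with $Y(z)$ linearly independent of $z$. Replacing $Y(z)$ by $Y(z)-\lambda(z)z$, we may assume that its multiplier is zero. By eq.~(\ref{eq-eigen}), each $\partial_yY$ is then tangent. Let $\lambda_y$ be its multiplier. Since second derivatives commute, eq.~(\ref{eq-eigen}) gives
$$
\lambda_y(z)\,\omega_{z,t}(y')=\lambda_{y'}(z)\,\omega_{z,t}(y)\qquad\mbox{for all }y,y',t .
$$
If some $\lambda_y(z)$ were nonzero, all the forms $\omega_{z,t}$ would be multiples of $y'\mapsto\lambda_{y'}(z)$, contradicting $k(z)\ge2$. So each $\partial_yY$ also has multiplier zero. By induction, all derivatives of $Y$ are tangent.

For fixed $z_1$ and $t$, the analytic function $z\mapsto\omega_{z_1,t}(Y(z))$ therefore vanishes to infinite order at $z_1$, and hence on the whole ball. Varying $z_1$ and $t$, we get $\ell_\theta(Y(z))=0$ for an open set of $\theta$, and so for all $\theta\in T$. The family spans all linear forms, so $Y(z)=0$. This is a contradiction.
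\end{pf}

\begin{theorem}[Classification with Tied Biases]\label{thm-tied}
Let $\{\ell_\theta\}$ be a tied family with at least two degrees of freedom. Softmax networks with hidden units $\relu(\ell_\theta(\x))$ are universal for the Lebesgue measure on $I_d$ if and only if both of the following hold:
\begin{enumerate}
\item the functions $\ell_\theta$ span all affine functions;
\item almost every $\x\in I_d$ lies on some hyperplane $\{\ell_\theta=0\}$.
\end{enumerate}
\end{theorem}

\begin{pf}
If the first condition fails, then either all $\ell_\theta$ are constant along one direction, or they all vanish at one point. The sign of $g_1-g_2$ is then constant along parallel lines, or along the open rays from that point. A small ball inside $I_d$, away from that point, cannot be approximated by such regions. If the second condition fails, then, since $T$ is connected, one of the convex sets $\{\x\in I_d:\ell_\theta(\x)>0\mbox{ for all }\theta\}$ and $\{\x\in I_d:\ell_\theta(\x)<0\mbox{ for all }\theta\}$ has positive volume. It contains a ball on which every network is affine, and a smaller concentric ball cannot be approximated.

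Now assume both conditions. Let $V$ be the closure in measure of the complex span of the units. We show that $V$ contains all measurable functions on $I_d$. Universality then follows from eq.~(\ref{eq-soft}), as in Theorem \ref{thm-softmax}.

First, $V$ contains every step function $1[\ell_\theta>0]$. Indeed, off the zero set of $\ell_\theta$, difference quotients of $\relu(\ell_\theta)$ in $\theta$ converge pointwise to $1[\ell_\theta>0]\,\partial_\theta^\beta\ell_\theta$, for any multi-index $\beta$. By analyticity and the first condition, the constant $1$ is a linear combination of the $\partial_\theta^\beta\ell_\theta$.

Second, we choose local coordinates. A nonzero affine function that has a zero has a nonzero gradient, so $\{(\x,\theta):\ell_\theta(\x)=0\}$ is a smooth manifold. Apply Sard's theorem to its projection onto $\x$. Together with the second condition, this shows that almost every $\x_0\in I_d$ admits a $\theta_0=(s_0,t_0)$ with $\ell_{\theta_0}(\x_0)=0$ and, after reordering the parameters, $\partial_s\ell_{\theta_0}(\x_0)\ne0$. The implicit function theorem gives balls $U\ni\x_0$ and $B\ni t_0$ and a function $S$ as in Lemma \ref{lem-position}. After shrinking the balls, we can choose a compact interval $\Gamma$ with $\Gamma\times B\subset T$, and a smooth function $\chi$, supported in the interior of $\Gamma$, with $0\le\chi\le1$ and $\chi=1$ on the range of $S$. Countably many such balls $U$ cover almost all of $I_d$. It is therefore enough to show that $1_A\in V$ for every measurable $A\subset U\cap I_d$.

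Third, we repeat the argument of Lemma \ref{lem-jet} with sums over roots. Fix $t\in B$. By Sard's theorem again, for almost every $\x\in I_d$ the roots of $s\mapsto\ell_{s,t}(\x)$ in $\Gamma$ are simple, and their number $\nu(\x)$ is finite. Each root extends to a local analytic branch $s=\sigma(t')$ for $t'$ near $t$. Let $\varepsilon_\sigma$ be the sign of $\partial_s\ell$ along this branch. For a Borel function $G$ on $\R^{\mathbb N}$, put
$$
\Sigma_t[G](\x)=\sum_\sigma\varepsilon_\sigma\,\chi(\sigma(t))\,G\Big(\big(\partial^\beta\sigma(t)\big)_\beta\Big).
$$
We write $\Sigma_t^D$ for this sum when the last factor is $e^{\ii D\sigma(t)}$, and claim that $\Sigma_t^D\in V$ for all $t\in B$ and all finite real combinations $D=\sum_\beta a_\beta\partial^\beta$. If $D=a$ has order zero, then
$$
\Sigma_t^a(\x)=-\int_\Gamma1[\ell_{s,t}(\x)>0]\,\frac{d}{ds}\big(\chi(s)e^{\ii as}\big)\,ds .
$$
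The Riemann sums of this integral lie in $V$ and converge almost everywhere, so $\Sigma_t^a\in V$. For the inductive step, take $D$, $\beta$, $b$ and $t_k$ as in eq.~(\ref{eq-shift}). For almost every $\x$ and large $R$, the roots at $t_k$ in the support of $\chi$ all lie on the branches $\sigma$, and $\chi(\sigma(t_k))\to\chi(\sigma(t))$. Applying eq.~(\ref{eq-point}) on each branch gives
$$
\Big|\Sigma_t^{D+b\partial^{\beta+e_l}}(\x)+\sum_{0<|k|<L}c_ke^{\ii k\eta}\,\Sigma_{t_k}^{D+kR\partial^\beta}(\x)\Big|
\le\sum_\sigma K_L\big(\eta+R\,\partial^\beta\sigma(t)\big)+o(1)
$$
as $R\to\infty$, uniformly in $\eta$. Truncate the left side at $1$, and average it over $\eta$ and $\x$. Since $\min(1,K_L)\le K_L^p$, the upper limit of this average is at most $\int_{I_d}\min(1,\nu(\x)\kappa_L)\,d\x$, which tends to zero as $L\to\infty$. This proves the claim. The functions $G$ with $\Sigma_t[G]\in V$ form a linear space that is closed under pointwise limits and contains the exponentials. As in Theorem \ref{thm-relu}, it contains all bounded Borel functions.

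Finally, let $A\subset U\cap I_d$ be a compact set of points that satisfy the conclusion of Lemma \ref{lem-position}. Let $G$ be the indicator of the compact set $\{(\partial^\beta S(\x,t_0))_\beta:\x\in A\}$. Suppose that a branch $\sigma$ contributes to $\Sigma_{t_0}[G](\x')$. Then $\sigma=S(\x,\cdot)$ near $t_0$ for some $\x\in A$. By analyticity, $\ell_{S(\x,t),t}(\x')=0$ for all $t\in B$, and so $\x'=\x$. Conversely, for $\x\in A$, the branch $S(\x,\cdot)$ contributes its sign, which is constant on $U$. Therefore $\Sigma_{t_0}[G]=\pm1_A$ almost everywhere, and $1_A\in V$. By Lemma \ref{lem-position} and inner regularity, the same holds for every measurable $A\subset U\cap I_d$.
\end{pf}

The assumption of two degrees of freedom cannot be dropped. For $d\ge2$ and small $\delta>0$, the family $\ell_\theta(\x)=x_1-\theta+\delta\sum_{k=2}^d\theta^kx_k$ with $-1<\theta<2$ satisfies both conditions. However, its hyperplanes are disjoint inside $I_d$. Every network is therefore affine on each of these slices, and the slab $\{1/3<x_2<2/3\}$ cannot be approximated.

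\section{Conclusions}

We have shown that a softmax output layer changes which hidden layers are universal. By Theorem \ref{thm-softmax}, a connected analytic family of features only needs to separate points. By Theorem \ref{thm-hull}, an arbitrary set of input weights is exactly as powerful as its subspace hull. Theorem \ref{thm-linear} shows that neither a linear output layer nor the cross-entropy loss shares this gain, and Theorems \ref{thm-rate} and \ref{thm-tied} give a polynomial rate and remove the free bias.

The exponent in Theorem \ref{thm-rate} is very small in high dimension and we do not claim that it is optimal. We have also not classified tied families with one degree of freedom, nor addressed training. On the other hand, the argument depends little on the particular nonlinearities. Independent sigmoid outputs also satisfy eq.~(\ref{eq-soft}). For bounded features, Theorems \ref{thm-relu}, \ref{thm-softmax} and \ref{thm-hull} hold for any continuous non-polynomial activation with a trainable gain and bias, since the one-dimensional density theorem of \cite{leshno} supplies the first step of Lemma \ref{lem-jet}.

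\end{document}
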